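# Timed-Opacity Emptiness Beyond L/U Automata: How Many Clocks and Parameters Can Be Allowed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The running time of a system can reveal whether it performed a secret operation. Timed-opacity emptiness concerns whether the parameters of a parametric timed automaton can be chosen so that a secret run and a non-secret run have the same duration. André and Sun proved this problem undecidable in general, and decidable when every parameter is only a lower bound or only an upper bound (L/U). We determine how far decidability extends, over dense time. With rational parameters, the problem is undecidable for two clocks and a single parameter, whereas it is decidable for one clock. We then allow any number of clocks and L/U parameters, together with $m$ further integer parameters compared with $h$ of the clocks. For $h,m\ge1$, the problem is decidable exactly when $h=1$ or $(h,m)=(2,1)$. In the latter case it is EXPSPACE-complete.

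## 1 Introduction

An attacker who cannot look inside a real-time system may still measure how long it runs. The measurement is inconclusive if the same duration can occur both with and without the secret behavior. A designer who is free to choose some timing constants would like to know whether any choice produces such a duration.

André and Sun [AS19] formalized this question for parametric timed automata (PTAs) with rational parameters. They proved it undecidable by a reduction from reachability, and decidable for L/U-PTAs. Their decidability theorem excludes every *mixed* parameter, that is, every parameter used both as a lower and as an upper bound. In particular, it excludes the guard $x=p$. We study what happens when mixed parameters are allowed.

We first keep the parameters rational, and prove that the problem is undecidable with **two clocks and one parameter**. Neither number can be lowered. With one parameter, the known reductions need at least three clocks. Our proof does not go through reachability: it obtains two polynomial equations from the single equality between two durations.

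We then require the mixed parameters to be integers, and extend the decidability theorem of [AS19]. Besides arbitrary clocks and L/U parameters, one may have any number of mixed parameters compared with one clock, or one mixed parameter compared with two clocks. For the second class we obtain the exact complexity, EXPSPACE. Known reachability results show that no larger pair of numbers is decidable.

**Outline.** Section 2 discusses earlier work and Section 3 fixes the tools. Section 4 states the problem and our two theorems. Section 5 proves undecidability, Section 6 treats the decidable classes, and Section 7 concludes.

## 2 Related works

Cassez [Cas09] showed that opacity is undecidable for timed automata when the attacker observes timed actions. The execution-time attacker was introduced in [AS19] and studied further in [ALMS22, ALLMS23]. The decidability result of [AS19] rests on the monotonicity of L/U-PTAs [HRSV02].

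The closest later work is by André, Arcile and Lefaucheux [AAL24]. They decide our problem in 3NEXPTIME for one clock and integer parameters. They also give an EXPSPACE bound for one parametric clock and one parameter over discrete time. Decidability for one clock and rational parameters follows from their first result by rescaling, so in that case only our complexity bound is new. Section 6.2 follows their idea of cutting runs at resets and using arithmetic with divisibility.

Our work also relies on the study of parametric reachability, begun in [AHV93]. With one rational parameter, reachability is undecidable for three clocks, and also for one parametric and three non-parametric clocks [Mil00]. With integer parameters, it is undecidable for three clocks and one parameter [BBLS15], and for two clocks and two parameters [TW26]. With two parametric clocks and one integer parameter, it is decidable [BO17] and EXPSPACE-complete [GH21] over discrete time. These positive results do not apply to the self-composition of [AS19], which doubles the clocks and adds a clock and a parameter.

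We borrow several techniques. Section 5 uses classical properties of Christoffel words [BLRS08], and the device of preserving clock values by resetting each clock at the same bound [AHV93, HKPV98]. Continued fractions were used to store many integers in one rational by Nguyen and Pak [NP17]. Section 6 discretizes time in the spirit of [BBLS15] and replaces two clocks by one counter as in [BO17]. It uses a common multiple of loop effects as in [GH21], and paths with iterated loops as in [LS04].

## 3 Preliminaries

### 3.1 Parametric timed automata

A *constraint* has the form $x\bowtie\sum_i\alpha_ip_i+c$, where $x$ is a clock, the $p_i$ are parameters, and ${\bowtie}\in\{<,\le,=,\ge,>\}$. The integers $\alpha_i,c$ are written in binary. A *guard* is a conjunction of constraints.

A *PTA* $\mathcal A$ has finitely many locations, each with a guard as invariant, and finitely many edges, each with a guard and a set of clocks to reset. It has distinct initial, private and final locations $\ell_0,\ell_{priv},\ell_f$. A non-negative parameter valuation $v$ gives a timed automaton $v(\mathcal A)$, with the usual dense-time semantics [AD94].

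**Definition 1.** A parameter is an *upper-bound* parameter if its positive coefficients occur only with $<,\le$ and its negative coefficients only with $>,\ge$. *Lower-bound* parameters are defined symmetrically. All other parameters are *mixed*. An *$(h,m)$-PTA* has at most $m$ mixed parameters, and at most $h$ clocks that occur in a constraint with a mixed parameter.

The other clocks and parameters of an $(h,m)$-PTA are unrestricted. The L/U-PTAs are the $(0,0)$-PTAs.

### 3.2 Arithmetic and paths

We use the following published results.

- **(F1)** Solvability of polynomial equations in positive integers is undecidable [Mat93].
- **(F2)** Satisfiability in existential Presburger arithmetic with divisibility (EPAD) is in NEXPTIME [LOW15].
- **(F3)** A *one-parametric formula* is an existential Presburger formula that may also multiply by one distinguished variable. If it is satisfiable, it has a solution of bit size polynomial in the size of the formula [MS25].
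- **(F4)** Consider a graph with $n$ vertices and edge lengths in $\{0,1\}$. The lengths of the paths between two given vertices form a union of polynomially many progressions $a+b\mathbb N$, with $a=O(n^2)$ and $0\le b\le n$. They are computable in polynomial time [Chr86, To09].
- **(F5)** A non-negative integer combination of vectors of $\{-R,\dots,R\}^d$ is also such a combination of at most $2d\log_2(4dR)$ of these vectors [ES06].

We also need a standard decomposition of paths.

**Lemma 1.** Consider a path in a directed multigraph with $V$ vertices.

1. If it has more than $V^2$ edges, it contains a simple cycle whose deletion keeps the first occurrence of every vertex.
2. If it uses $E$ distinct edges, its multiset of edges is the sum of a path of length at most $V^2$, with the same endpoints and vertices, and multiples of at most $E$ simple cycles.

*Proof.* The first occurrences cut the path into at most $V$ stretches. If one has more than $V$ edges, a vertex repeats among its first $V+1$ positions. This proves (1). Deleting such cycles repeatedly leaves the short path of (2). The deleted edges form a circulation. Subtracting the largest possible multiple of one of its simple cycles removes an edge from its support, so at most $E$ subtractions exhaust it. ∎

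Conversely, cycles that meet a path can be inserted into it any number of times.

## 4 The timed-opacity problem

A run is *complete* if it ends on entering $\ell_f$ for the first time. It is *private* if it visits $\ell_{priv}$, and *public* otherwise. Following [ALLMS23], we call $v(\mathcal A)$ *∃-opaque* if some complete private run and some complete public run have the same duration.

> **Timed-opacity Emptiness Problem** [AS19]
>
> INPUT: A PTA $\mathcal A$.
>
> PROBLEM: Decide whether no valuation $v$ makes $v(\mathcal A)$ ∃-opaque.

Complexity bounds below refer to the complementary question, non-emptiness.

**Example 1.** At time 0, a PTA moves to $\ell_{priv}$ or to $\ell_{pub}$. In $\ell_{priv}$, it resets $x$ when $x=p\wedge y<p+1$, resets $y$ when $y=p+1\wedge x<p$, and finishes when $x=p\wedge y=p+1$. In $\ell_{pub}$, it resets $x$ or finishes when $x=p+3$.

For an integer $p\ge1$, the only private duration is $p(p+1)$, and the public durations are the positive multiples of $p+3$. Since $p(p+1)\equiv6\pmod{p+3}$, only $p=3$ gives ∃-opacity.

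**Theorem 1 (rational parameters).** Let all parameters range over $\mathbb Q_{\ge0}$.

1. The problem is undecidable for PTAs with two clocks and one parameter $p$. This holds without invariants, and with guards that compare clocks only with $0$, $1$ and $p$. It is also undecidable with one parameter and three clocks, only one of which is compared with the parameter.
2. With one clock and any number of parameters, the problem is in NEXPTIME.

**Theorem 2 (integer mixed parameters).** Let mixed parameters range over $\mathbb N$ and the others over $\mathbb Q_{\ge0}$. For $h,m\ge1$, the problem for $(h,m)$-PTAs is

1. in 2NEXPTIME if $h=1$, even when $m$ is not fixed;
2. EXPSPACE-complete if $(h,m)=(2,1)$;
3. undecidable in all other cases.

Lower-bound and upper-bound parameters can be removed by the argument of [AS19].

**Lemma 2.** Obtain $\mathcal A^\circ$ from $\mathcal A$ by setting the lower-bound parameters to 0 and deleting every constraint that contains an upper-bound parameter. Let $v$ value the mixed parameters. Then $v(\mathcal A^\circ)$ is ∃-opaque if and only if some extension of $v$ makes $\mathcal A$ ∃-opaque. The added values can be taken to be integers.

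*Proof.* Both changes relax guards and invariants, so every run under an extension of $v$ is a run of $v(\mathcal A^\circ)$. Conversely, take two runs of $v(\mathcal A^\circ)$ of duration $d$. Their clocks stay in $[0,d]$. Give the lower-bound parameters the value 0 and the upper-bound parameters a large integer value. Each deleted constraint becomes an upper bound exceeding $d$ or a negative lower bound, so both runs satisfy it. ∎

## 5 Undecidability

Two timers of periods $p$ and $1$ ring in an order that encodes the continued fraction of $p$. We show that a finite automaton reading this order can evaluate any multilinear polynomial in a tuple of integers stored there. By pausing both timers, a PTA adds two such values to its duration.

### 5.1 Two multilinear equations

A polynomial is *multilinear* if it has degree at most one in each variable.

**Lemma 3.** It is undecidable whether two multilinear integer polynomials $F,G$ have a common zero in positive integers.

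*Proof.* Start from (F1), and introduce variables for subterms and for copies. This gives a system $E_1=\dots=E_r=0$ whose equations have the forms $u=1$, $u=u'$, $u+u'=u''$ and $uu'=u''$, with distinct variables in each. Every $E_j$ is multilinear.

Let $B$ be the sum of all monomials of all $E_j$, each taken with coefficient $+1$. Then $B$ is multilinear, and $|E_j|\le B$ on positive integers. With new variables $M_1,\dots,M_r,S$, put
$$F=\sum_{j=1}^r M_1\cdots M_{j-1}E_j,\qquad G=M_1\cdots M_r-S-B\sum_{j=1}^r\prod_{i\ne j}M_i .$$
Both are multilinear. A solution of the system extends to a common zero by taking $M_j=rB+1$ and $S=(rB+1)^{r-1}$.

Conversely, $G=0$ implies $M_j>B\ge|E_j|$ for all $j$. Reducing $F=0$ modulo $M_1$ then gives $E_1=0$. Dividing by $M_1$ and repeating gives $E_j=0$ for all $j$. ∎

### 5.2 Evaluating polynomials on Christoffel words

Let $\alpha,\beta$ be positive rationals with least common multiple $L$. Place a letter $a$ at each multiple of $\alpha$ in $[0,L)$, and a letter $b$ at each multiple of $\beta$ in $(0,L]$. No two letters coincide. Reading them in order gives the *Christoffel word* $w(\alpha,\beta)$.

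This word depends only on $\alpha/\beta$, and $w(1,1)=ab$. If $\alpha,\beta$ are coprime integers, it has $\beta$ letters $a$ and $\alpha$ letters $b$.

For $k\ge1$, define the morphism
$$\sigma_k(a)=a^{2k+1}b,\qquad\sigma_k(b)=a^{2k}b .$$

**Lemma 4.** The morphism $\sigma_k$ maps Christoffel words to Christoffel words. Every Christoffel word with proper prefix $a^{2k+1}b$ is the image of a Christoffel word under $\sigma_k$.

*Proof.* Take $\alpha,\beta$ to be coprime integers. In $w(\alpha,\beta)$, the $j$-th $b$ is preceded by $\lceil j\beta/\alpha\rceil$ letters $a$. Hence inserting an $a$ before each $b$ gives $w(\alpha,\alpha+\beta)$. The $a$ at time $i\alpha$ is preceded by $\lfloor i\alpha/\beta\rfloor$ letters $b$. Hence inserting a $b$ after each $a$ gives $w(\alpha+\beta,\beta)$.

Applying the second operation once and then the first $2k$ times yields
$$\sigma_k(w(\alpha,\beta))=w\Big(1,\;2k+\frac{\beta}{\alpha+\beta}\Big).$$
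So the images are exactly the words $w(1,\gamma)$ with $\gamma$ rational and $2k<\gamma<2k+1$.

If $w(1,\gamma)$ starts with $a^{2k+1}b$, then $\lceil\gamma\rceil=2k+1$. If $\gamma=2k+1$, this prefix is the whole word. ∎

For a tuple $\mathbf k=(k_1,\dots,k_n)$ of positive integers, let
$$w_{\mathbf k}=\sigma_{k_1}\circ\dots\circ\sigma_{k_n}(ab).$$
For fixed $n$, this word determines $\mathbf k$: its first $b$ determines $k_1$, and $\sigma_{k_1}$ is injective. Since $\sigma_k$ produces at least $2k$ letters $a$ from each letter,
$$w_{\mathbf k}\text{ has at least }2^nk_1\cdots k_n\text{ letters }a.\tag{1}$$

**Example 2.** For $n=1$ and $k_1=1$ we get $aaabaab=w(2/5,1)$.

**Lemma 5.** Let $f$ be a $d$-tuple of multilinear polynomials in $n$ variables, with coefficients in $\mathbb N$. One can compute a nondeterministic finite automaton over $\{a,b\}$, with transition weights in $\mathbb N^d$, such that:

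1. every accepted word starts with $a$ and ends with $b$;
2. the accepted Christoffel words are exactly the words $w_{\mathbf k}$ with $\mathbf k\in\mathbb N_{>0}^n$;
3. every accepting run on $w_{\mathbf k}$ has total weight $f(\mathbf k)$.

*Proof.* We use induction on $n$, for all $d$ at once. For $n=0$, accept only $ab$, with weight $f$.

For $n>0$, write $f=f_0+k_1f_1$, where $f_0,f_1$ depend only on $\mathbf k'=(k_2,\dots,k_n)$. Let $\mathcal M'$ be the automaton for the $2d$-tuple $(f_0,f_1)$. Replace each of its transitions, of weight $(c_0,c_1)$, by a gadget with fresh internal states. For any $j\ge1$, the gadget reads $(aa)^jab$ if the transition reads $a$, and $(aa)^jb$ if it reads $b$. It emits $c_1$ for each of the $j$ pairs and $c_0$ on the final $b$.

Property (1) is preserved, and $w_{\mathbf k}=\sigma_{k_1}(w_{\mathbf k'})$ is accepted.

Now take an accepting run on a Christoffel word $w$. It comes from an accepting run of $\mathcal M'$ on a word $w'$ that starts with $a$ and ends with $b$. So $w$ has a proper prefix $a^{2k_1+1}b$ with $k_1\ge1$. By Lemma 4, $w=\sigma_{k_1}(w'')$ for a Christoffel word $w''$.

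Cutting $w$ after each $b$ shows that $w''=w'$, and that $j=k_1$ in every gadget. By induction, $w'=w_{\mathbf k'}$ for some $\mathbf k'$, and the weight is $f_0(\mathbf k')+k_1f_1(\mathbf k')$. ∎

### 5.3 Two clocks and one rational parameter

*Proof of Theorem 1(1).* Take $F,G$ as in Lemma 3. Add unused variables until the number $n$ of variables satisfies $2^n>\|F\|$, where $\|F\|$ is the sum of the absolute values of the coefficients. Write $F=F^+-F^-$ and $G=G^+-G^-$, with non-negative coefficients. Let $\mathcal M^+$ and $\mathcal M^-$ be the automata of Lemma 5 for $(F^+,G^+)$ and $(F^-,G^-)$.

**Pauses.** Assume $0<p<1$. A *pause of length $\Delta$* is a gadget entered with clock values $x_0\le p$ and $y_0\le1$, one of which is 0. It takes exactly $\Delta$ time units and restores both values.

We build a pause from two chains of edges, allowing all their interleavings. Each edge tests one clock for equality and resets that clock.

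| Length | First chain | Second chain |
|---|---|---|
| $1$ | $x=1$ | $y=1$ |
| $p+1$ | $x=p$, then $x=1$ | $y=1$, then $y=p$ |

All firing times are forced, and some interleaving realizes them. The chains end at times $\Delta-x_0$ and $\Delta-y_0$. The later one ends at time $\Delta$, when the clocks again have the values $x_0,y_0$.

**The automaton.** Two edges leave $\ell_0$, both guarded by $x=p\wedge 0<y<1$ and both resetting $x$ and $y$. They enforce $0<p<1$. One enters $\ell_{priv}$, which starts a branch simulating $\mathcal M^+$. The other starts a disjoint branch simulating $\mathcal M^-$.

A branch has a location for each state of its automaton, and the following edges.

| Transition | Source | Guard | Reset | Target |
|---|---|---|---|---|
| $q\xrightarrow{a}q'$, $q$ initial | start of the branch | $x=0$ | none | $q'$ |
| $q\xrightarrow{a}q'$ | $q$ | $x=p\wedge y<1$ | $x$ | $q'$ |
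| $q\xrightarrow{b}q'$ | $q$ | $y=1\wedge x<p$ | $y$ | $q'$ |
| $q\xrightarrow{b}q'$, $q'$ accepting | $q$ | $x=p\wedge y=1$ | $x,y$ | $\ell_f$ |

If the transition has weight $(c,c')$, we insert $c$ pauses of length $p+1$ and $c'$ pauses of length 1 between the edge and its target.

**Durations.** Write $p=r/s$ in lowest terms, and disregard the time spent in pauses. After the first letter, an edge can fire only at the next instant when $x$ reaches $p$ or $y$ reaches 1. Which clocks reach their bound determines the row of the table. Thus a complete run reads exactly $w(p,1)$, and this takes $r$ time units.

By Lemma 5, complete runs exist only if $w(p,1)=w_{\mathbf k}$ for some $\mathbf k$. In that case each branch has exactly one duration, namely
$$p+r+(p+1)F^\pm(\mathbf k)+G^\pm(\mathbf k).$$
So the automaton is ∃-opaque exactly when $w(p,1)=w_{\mathbf k}$ for some $\mathbf k$ with
$$(r+s)F(\mathbf k)+s\,G(\mathbf k)=0.\tag{2}$$

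**Correctness.** Suppose $F(\mathbf k)=G(\mathbf k)=0$. By the proof of Lemma 4, $w_{\mathbf k}=w(p,1)$ for some rational $p\in(0,1/2)$. This $p$ satisfies (2).

Conversely, (2) implies that $s$ divides $F(\mathbf k)$, because $r$ and $s$ are coprime. The word $w(p,1)$ has $s$ letters $a$, so (1) gives
$$|F(\mathbf k)|\le\|F\|\,k_1\cdots k_n<2^nk_1\cdots k_n\le s.$$
Hence $F(\mathbf k)=0$, and then $G(\mathbf k)=0$. Lemma 3 gives undecidability for two clocks.

**One parametric clock.** The clock $y$ is compared with $p$ only in the longer pause. With a third clock $z$, replace that pause by one of length $p+4$. Its chains are as follows, where $g/u$ means "test $g$ and reset $u$":
$$x{=}p/z,\quad z{=}1/z,\quad z{=}1/z,\quad z{=}1/z,\quad z{=}1/x;$$
$$y{=}1/y,\quad y{=}1/x,\quad x{=}p/y,\quad y{=}1/y,\quad y{=}1/y.$$
Allow the interleavings in which the second and third edges of the second chain lie between the first and last edges of the first chain. The two uses of $x$ then do not interfere, and all firing times are forced. They respect this order because
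$$p-x_0<2-y_0<2+p-y_0<4+p-x_0.$$
The chains end by resetting $x$ at time $p+4-x_0$ and $y$ at time $p+4-y_0$, as required. In (2), $r+s$ becomes $r+4s$, and the rest of the proof is unchanged. ∎

### 5.4 Integer parameters

*Proof of Theorem 2(3) and of the hardness in Theorem 2(2).* As in [AS19], we reduce from reachability. Add fresh locations $\ell_{priv},\ell_f$, with unguarded edges from the target to both of them and from $\ell_{priv}$ to $\ell_f$. A valuation makes the result ∃-opaque exactly when the target is reachable. By Lemma 2, it does not matter whether the non-mixed parameters are integer or rational.

Dense-time reachability with integer parameters is undecidable for three clocks and one parameter [BBLS15, Theorem 1]. It is also undecidable for two clocks and two parameters [TW26, Theorem 1 and the remark on dense time after it]. These two results cover all cases of (3).

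Discrete-time reachability is EXPSPACE-hard for one integer parameter, two parametric clocks and arbitrarily many other clocks [GH21]. That model has no invariants. To enforce discrete time, add a clock $u$, self-loops that reset it when $u=1$, and the guard $u=0$ on all original edges. ∎

## 6 Decidable subclasses

By Lemma 2, it suffices for Theorem 2 to consider PTAs whose parameters are all integers and are compared with at most $h$ clocks.

### 6.1 From dense time to ticks

**Definition 2.** A *tick automaton* is a finite graph with an initial state, a final state, and counters that start at 0. An edge is either a *tick*, which adds 1 to every counter, or an *action*, which checks a guard over the counters and resets some of them. We write $T(\mathcal B,v)$ for the set of numbers of ticks on accepting runs of $\mathcal B$ under $v$.

**Lemma 6.** Let $Y$ be a set of clocks of $\mathcal A$ containing every clock compared with a parameter. One can compute in exponential time tick automata $\mathcal B^{priv}_\varepsilon,\mathcal B^{pub}_\varepsilon$, for $\varepsilon\in\{0,1\}$, with counters $Y$ and the following property. For every integer valuation $v$, the automaton $v(\mathcal A)$ is ∃-opaque if and only if
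$$T(\mathcal B^{priv}_\varepsilon,v)\cap T(\mathcal B^{pub}_\varepsilon,v)\ne\emptyset\quad\text{for some }\varepsilon.$$
If $\mathcal A$ has a single clock and $Y$ contains it, the time is polynomial.

*Proof.* Add a clock $x_{abs}$ that is never reset. The *shape* of a clock valuation records the order of the fractional parts and which of them are zero. As in the region construction [AD94], runs correspond to paths through triples consisting of a location, the integer parts and a shape. The shape alone determines the next shape under time elapse, and which integer parts increase.

Make a time step a tick when $\lfloor x_{abs}\rfloor$ increases. Let $c_x$ count the ticks since the last reset of $x$. If that reset occurred at time $s$, then $x=x_{abs}-s$ and $c_x=\lfloor x_{abs}\rfloor-\lfloor s\rfloor$. Therefore
$$\lfloor x\rfloor=\begin{cases}c_x-1&\text{if }\operatorname{frac}(x)>\operatorname{frac}(x_{abs}),\\c_x&\text{otherwise.}\end{cases}$$
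Given the shape, each constraint on $x$ is thus either false or equivalent to a constraint on $c_x$ whose constant differs by at most 1.

A state stores the location, the shape, and whether $\ell_{priv}$ has been visited. For $x\notin Y$ it also stores $c_x$, truncated above the largest constant of the translated constraints. Invariants are checked initially and after every step.

The automata accept on first entering $\ell_f$, according to the private flag and to whether $x_{abs}$ is an integer ($\varepsilon=0$) or not ($\varepsilon=1$). Their tick counts are the integer parts of the corresponding durations, and their sizes are as claimed.

It remains to see that non-integer durations $d,d'$ with the same integer part are interchangeable. Choose an increasing bijection $f$ of $\mathbb R_{\ge0}$ with $f(s+1)=f(s)+1$ and $f(d)=d'$. Applying $f$ to all instants of a run preserves every comparison of a time difference with an integer. It therefore maps a run of duration $d$ to a run of duration $d'$ along the same edges. ∎

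### 6.2 One parametric clock

**Lemma 7.** Given a tick automaton $\mathcal B$ with one counter, one can guess in polynomial time an EPAD formula $\varphi(v,t)$ such that $t\in T(\mathcal B,v)$ holds exactly when one of the possible guesses is true of $(v,t)$.

*Proof.* Add a new final state, entered by a reset. A *segment* $(q,t,q')$ is a run with $t$ ticks from $(q,0)$ to $(q',0)$ whose only reset is on its last edge.

The values of the terms in the guards cut $\mathbb N$ into polynomially many intervals $J_0<\dots<J_s$. Each is either one such value or a maximal interval containing none. Guess the order of 0 and these terms, and which consecutive values differ by exactly 1. This is a system of linear constraints on $v$. It fixes the endpoints of each $J_i$ as linear terms, and the truth value of each guard on $J_i$.

Let $G_i$ be the graph of the ticks and the non-resetting actions enabled on $J_i$. A segment with $t\in J_i$ consists of:

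- for each $j<i$, a path in $G_j$ with $|J_j|-1$ ticks, followed by one tick;
- a path in $G_i$ with $t-\min J_i$ ticks;
- a resetting action enabled on $J_i$.

By (F4), being a segment is expressed by an existential Presburger formula of polynomial size, with the intermediate states coded by variables. Moreover, for fixed $v,q,q'$, the possible lengths $t$ form a union of polynomially many finite or infinite arithmetic progressions.

Take an accepting run, and assign each of its segments to one such progression. Suppose two segments assigned to the same progression, of difference $b>0$, have lengths $t$ and $t'\ge t+2b$. Replace them by segments of lengths $t+b$ and $t'-b$. This preserves the total and decreases the sum of squares, so the process ends. Each progression then contributes at most two lengths. The run therefore uses polynomially many distinct triples $(q,t,q')$.

Apply Lemma 1(2) with these triples as edges. The formula describes a polynomially long accepting sequence of segments, of total length $t_0$. It also describes polynomially many cycles of segments that meet this sequence, each of polynomial size, with total lengths $l_1,l_2,\dots$. Finally it asserts
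$$t=t_0+\sum_jt_j,\qquad t_j\ge0,\qquad l_j\mid t_j.$$
Every accepting run gives such a description, and every such description gives an accepting run. ∎

*Proof of Theorems 2(1) and 1(2).* Apply Lemma 6, guess $\varepsilon$, and conjoin the two formulas of Lemma 7 with the same $v$ and $t$. The result has exponential size, so (F2) gives 2NEXPTIME.

For one clock and rational parameters, add a parameter $q$ and replace every additive constant $c$ by $c(q+1)$. This rescales time by $q+1$. So the new PTA is ∃-opaque for some integer valuation exactly when the old one is for some rational valuation. Lemma 6 now takes polynomial time, and we obtain NEXPTIME. ∎

### 6.3 Two parametric clocks: reduction to a bounded counter

**Definition 3.** A *bounded counter automaton* is a finite graph in which each edge has an *effect* in $\{-1,0,1\}$ on a counter $z$, and a *weight* in $\{-1,0,1\}^2$. An edge of effect 0 may test $z=0$ or $z=\pi$, where $\pi$ is a parameter.

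A *$\pi$-run* passes all its tests and keeps $z$ in $[0,\pi]$. We write $W(\pi)$ for the set of total weights of $\pi$-runs from $(q_{in},0)$ to $(q_{out},0)$. A *loop* is a test-free simple cycle with a designated base state.

**Lemma 8.** Let $\mathcal B$ be a tick automaton with two counters and one parameter, of size $N$ when constants are written in unary. There are integers $C\le N$ and $M,\Lambda\le2^{N^{O(1)}}$ with the following property. For each residue $\rho$ modulo $M$, there is a bounded counter automaton with at most $2^{N^{O(1)}}$ states, whose non-zero loop effects divide $\Lambda$, such that
$$T(\mathcal B,\pi+C)=\{w_1\pi+w_2:(w_1,w_2)\in W(\pi)\}$$
for all $\pi>C^2+C$ with $\pi\equiv\rho\pmod M$.

*Proof.* **Removing guards.** Let $C\ge1$ bound the absolute values of all coefficients and constants, and put $p=\pi+C$. A term $\alpha p+c$ is negative if $\alpha<0$, or if $\alpha=0$ and $c<0$. Comparisons with such a term have a fixed truth value. Every other term equals $\alpha\pi+c'$ with $0\le\alpha\le C$ and $0\le c'\le C^2+C<\pi$.

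Write a counter as $j\pi+r$ with $0\le r<\pi$. All its comparisons are determined by $\min(j,C+1)$ and $\min(r,C^2+C+1)$. Say that the counter *rings* when a tick makes it a multiple of $\pi$. The two truncated values can be kept in the state, provided each tick is labeled with the exact set of counters that ring.

We obtain an automaton $\mathcal B'$ with $N^{O(1)}$ states and no guards. Its edges are silent edges, resets of a single counter, and labeled ticks. Only the residues $r_x,r_y$ of its counters modulo $\pi$ matter. We make every accepting run end with a reset of $x$ followed by a reset of $y$.

**Events.** Call resets and ringing ticks *events*, and call the other ticks *quiet*. Initially and after each event, one residue is 0. We represent the residues in one of two modes:

- mode $y$: $(r_x,r_y)=(z,0)$ with $0\le z<\pi$;
- mode $x$: $(r_x,r_y)=(0,\pi-z)$ with $0<z\le\pi$.

Let $\tau$ be the number of elapsed ticks minus $r_x$. The table lists all possibilities for the next event, where $s\ge0$ is the number of quiet ticks before it.

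| Mode | Next event | Condition | New mode and value $z'$ | Increase of $\tau$ |
|---|---|---|---|---|
| $y$ | $x$ rings | $z>0,\ s=\pi-z-1$ | $x,\ z$ | $\pi$ |
| $y$ | both ring | $z=0,\ s=\pi-z-1$ | $y,\ z$ | $\pi$ |
| $y$ | reset $y$ | $s<\pi-z$ | $y,\ z+s$ | $0$ |
| $y$ | reset $x$ | $s<\pi-z$ | $x,\ \pi-s$ | $\pi-(z'-z)$ |
| $x$ | $y$ rings | $z<\pi,\ s=z-1$ | $y,\ z$ | $0$ |
| $x$ | both ring | $z=\pi,\ s=z-1$ | $x,\ z$ | $\pi$ |
| $x$ | reset $x$ | $s<z$ | $x,\ z-s$ | $s$ |
| $x$ | reset $y$ | $s<z$ | $y,\ s$ | $0$ |

An accepting run starts and ends in mode $y$ with $z=0$. Its number of ticks is therefore the total increase of $\tau$. We record an increase $w_1\pi+w_2$ as the weight $(w_1,w_2)$.

**Simulation.** Between events, $\mathcal B'$ moves from a state $q$ to a state $q'$ by silent edges and quiet ticks. Let $U_{q,q'}$ be the set of possible numbers of ticks on such paths. We simulate the rows as follows.

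- In rows 3 and 7, follow $\mathcal B'$ edge by edge and move $z$ by one at each quiet tick. Then check $z<\pi$ or $z>0$, respectively.
- In rows 4 and 8, move $z$ up or down, respectively, by an arbitrary positive amount. Then check $\pi-z'\in U_{q,q'}$ or $z'\in U_{q,q'}$.
- In the ringing rows, check the condition on $z$, and check $\pi-z-1\in U_{q,q'}$ or $z-1\in U_{q,q'}$.

In each row the increase of $\tau$ is obtained from at most one weight $(1,0)$ and a fixed weight on each counter step.

Let $M$ be the least common multiple of the positive integers up to the number of states of $\mathcal B'$. By (F4), above a threshold $N^{O(1)}$, membership in $U_{q,q'}$ depends only on the residue modulo $M$. We keep $z\bmod M$ in the state, which also gives $(\pi-z)\bmod M$. To compare $z$ or $\pi-z$ with a number up to the threshold, walk towards the bound and back with weight zero, using a test for equality. This implements all the checks.

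A state now consists of one of $n_1=N^{O(1)}$ control states and a residue modulo $M$, which each edge updates by its effect. A loop has length at most $n_1M$ and restores the residue. Its effect is thus $jM$ with $|j|\le n_1$, and we take $\Lambda=M\cdot\operatorname{lcm}(1,\dots,n_1)$. ∎

### 6.4 Short descriptions of run weights

The automaton of Lemma 8 can be doubly exponential in the size of the PTA. The next lemma compensates for this, because its formulas are only polylogarithmic in the number of states.

**Lemma 9.** Consider a bounded counter automaton with $n\ge2$ states whose non-zero loop effects divide $\Lambda\ge1$. There is $\pi_0=n^{O(1)}$ with the following property. For every $\pi^*\ge\pi_0$ and $w^*\in W(\pi^*)$, there is a one-parametric formula $\varphi(\pi,w)$, with distinguished variable $\pi$, such that:

1. $\varphi$ has size $(\log n\Lambda)^{O(1)}$;
2. $\varphi(\pi^*,w^*)$ holds;
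3. $\varphi(\pi,w)$ implies $w\in W(\pi)$.

*Proof.* Put
$$K=400n^7,\qquad H=nK,\qquad D=n^2+27n^6K,\qquad\pi_0=2H+(n+1)D+1.$$
The *label* of a path is the vector in $\mathbb Z^3$ formed by its weight and its length. A configuration is *outer* if it lies in the lower zone $z\le H$ or in the upper zone $z\ge\pi^*-H$.

Fix a $\pi^*$-run witnessing $w^*$. Among all runs with the same endpoints and label, call *optimal* those with the most positions at outer configurations. Cut an optimal run at these positions. Each piece is either a single edge within one zone or an *excursion*, which has at least two edges and no outer configuration in its interior. Excursions stay in $[H,\pi^*-H]$ and so contain no tests.

We use the following observation.

> $(*)$ Replace some excursions of an optimal run by test-free paths of length at least 2, with the same end states and effects. Suppose that the total label is preserved, and that each counter value on a new path is within $H$ of a value on the path it replaces. Then the result is an optimal run, and the new paths are excursions.

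Indeed, the new values lie in $[0,\pi^*]$, and all the cut positions remain outer. By optimality, no further position can be outer.

**Step 1: grouping loops.** Classify loops by base state, effect and label. There are at most $n^2(2n+1)^3\le27n^5$ classes. Fix one representative of each class, and an order on the representatives.

A *presentation* consists of a test-free path $\theta$ and an exponent $k_\lambda\ge0$ for each representative $\lambda$ whose base occurs in $\theta$. It denotes the path obtained by inserting the *blocks* $\lambda^{k_\lambda}$, in the fixed order, at the first occurrences of their bases in $\theta$.

Each excursion has a presentation with all exponents 0. While $|\theta|>n^2$, delete a loop from $\theta$ using Lemma 1(1), and increment the exponent of its representative. In the denoted path, this deletes one loop and inserts another with the same effect and label. Every new counter value is within $2n\le H$ of an old one, so $(*)$ applies.

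Hence there is an optimal run in which all excursions have presentations with $|\theta|\le n^2$.

**Step 2: few long blocks.** Call a block *long* if its exponent exceeds $K$. Among the optimal runs with presentations as in Step 1, choose one with the fewest long blocks. Each excursion has at most $D$ edges outside its long blocks.

We define *moves*, which are vectors of changes to the exponents.

- Each long block of effect 0 gives the move that adds 1 to its exponent.
- Suppose the long blocks of non-zero effect in one excursion have loops $\lambda_1,\dots,\lambda_j$, with effects $e_1,\dots,e_j$. Each $i\ge2$ gives the move that adds $e_1$ to $k_{\lambda_i}$ and $-e_i$ to $k_{\lambda_1}$.

Moves preserve the effect of every excursion. They are linearly independent, since each changes an exponent that no other move changes. A move has 1-norm at most $2n$, and changes each coordinate of the total label by at most $2n^2$.

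We claim that the whole run has at most three moves. Otherwise, take four. Their label changes are dependent in $\mathbb Z^3$, and Cramer's rule gives a non-trivial integer dependency with coefficients of absolute value at most $3!(2n^2)^3=48n^6$.

The corresponding combination $\delta$ of the four moves is non-zero, preserves the total label, and satisfies $\|\delta\|_1\le384n^7$. Changing its sign if necessary, assume that $\delta$ has a negative entry.

As long as all blocks in the support of $\delta$ are long, adding $\delta$ leaves their exponents at least 2. Every new counter value is within $n\|\delta\|_1\le H$ of an old one, so $(*)$ applies. Repeating this eventually makes one of these blocks cease to be long, while no block outside the support changes. This contradicts our choice and proves the claim.

Call an excursion *exceptional* if it has a move. There are at most three exceptional excursions, each with at most four long blocks. Every other excursion has at most one long block, and that block has non-zero effect.

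**Step 3: the other pieces.** Let $\pi_1\in[\pi_0,\pi_0+\Lambda)$ be congruent to $\pi^*$ modulo $\Lambda$. We consider the bounds $\pi=\pi_1+\Lambda P$ with $P\ge0$. Name an outer configuration by its state, its zone, and its distance from the corresponding end of $[0,\pi]$. There are $2n(H+1)$ names, independently of $P$.

We claim that every non-exceptional piece belongs to a family of runs, one for each $P\ge0$, with the same named endpoints and with weights $b+Pc$. Here $b,c\in\mathbb Z^2$ have entries bounded by $(n\Lambda)^{O(1)}$.

First suppose that the piece starts and ends in the same zone. If it is an excursion, its effect is 0, so its long block, if any, has at most $D$ iterations. Its length is thus at most $(n+1)D$. It cannot reach the opposite bound for any $\pi\ge\pi_0$. The same path therefore works for all $P$, with $c=0$.

Now suppose that it goes from $H$ to $\pi^*-H$; the other direction is symmetric. Since $\pi^*-2H>D$, it has the form $u\lambda^ku'$, where $|u|+|u'|\le D$ and $\lambda$ has effect $e>0$. For the bound $\pi$, use the exponent
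$$k(\pi)=\frac{\pi-2H-\operatorname{effect}(u)-\operatorname{effect}(u')}{e}.$$
This is an integer because $e$ divides $\Lambda$, and it is positive because $\pi\ge\pi_0$.

The values on $u$ lie in $[H,H+D]$, and those on $u'$ lie in $[\pi-H-D,\pi-H]$. The endpoints of the iterations of $\lambda$ lie between the end of $u$ and the start of $u'$. Each iteration stays within $n\le H$ of its endpoints. So the path is a $\pi$-run, and its weight has the claimed form.

**Step 4: the formula.** Let $\Gamma$ be the multigraph on the named outer configurations with an edge for each of these families, carrying the vector $(b,c)\in\mathbb Z^4$. Our run consists of at most four paths of $\Gamma$, separated by the exceptional excursions. The formula asserts $\pi=\pi_1+\Lambda P$ and $P\ge0$, and describes each part as follows.

For a path of $\Gamma$, apply Lemma 1(2). Its total vector is the vector $(b_0,c_0)$ of a short path, plus a non-negative combination of vectors of simple cycles that meet the short path. All these vectors have entries bounded by $(n\Lambda)^{O(1)}$. By (F5), only $O(\log n\Lambda)$ cycle vectors $(b_i,c_i)$ are needed. We describe the weight by
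$$b_0+Pc_0+\sum_i m_i(b_i+Pc_i),\qquad m_i\ge0.$$
Every choice of $P$ and of the $m_i$ gives a run with the required endpoints. Each product $m_iP$ is expressed by a variable $y_i$ with $\Lambda y_i=m_i(\pi-\pi_1)$.

Write an exceptional excursion as $u_0\lambda_1^{k_1}u_1\cdots\lambda_j^{k_j}u_j$, with $j\le4$ and $\sum_i|u_i|\le D$. Turn the exponents into positive variables. Require the correct total effect between its named endpoints. Require also that the extreme counter values on each $u_i$, and on the first and last iteration of each block, lie in $[0,\pi]$. These $O(1)$ linear constraints have coefficients $n^{O(1)}$ and say exactly that the path is a $\pi$-run. Its weight is linear in the exponents.

Finally, assert that $w$ is the sum of the weights of all the parts. The resulting formula has the three required properties. ∎

### 6.5 The decision procedure

*Proof of the upper bound in Theorem 2(2).* Apply Lemmas 2 and 6. The resulting tick automata have two counters and one parameter. Their size $N$ is exponential in that of the PTA, even with constants in unary.

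We show that if some value $p^*$ gives ∃-opacity, then some value with $N^{O(1)}$ bits does. This is immediate if $p^*$ is below the thresholds needed for Lemmas 8 and 9, which are at most $2^{N^{O(1)}}$.

Otherwise, choose $\varepsilon$ and a common element of $T(\mathcal B^{priv}_\varepsilon,p^*)$ and $T(\mathcal B^{pub}_\varepsilon,p^*)$. Apply Lemmas 8 and 9 to the two witnessing runs. We obtain formulas $\varphi(\pi,w)$ and $\varphi'(\pi',w')$, where $\pi=p-C$ and $\pi'=p-C'$. Conjoin them with the congruences and thresholds of Lemma 8, and with
$$w_1\pi+w_2=w_1'\pi'+w_2'.$$

This is a one-parametric formula of size $N^{O(1)}$, with distinguished variable $p$. It has a solution with $p=p^*$, and each of its solutions gives ∃-opacity. By (F3), it has a solution with $N^{O(1)}$ bits.

The algorithm need not construct this formula. It guesses such a value of $p$, guesses $\varepsilon$, and explores runs of the two tick automata with synchronized ticks. Counters are truncated above the largest value of a guard term, so a pair of configurations takes exponential space. Savitch's theorem gives membership in EXPSPACE. ∎

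## 7 Conclusion

With rational parameters, timed-opacity emptiness is decidable for one clock and undecidable for two, even with a single parameter. With integer mixed parameters, the decidability theorem of André and Sun extends to $(1,m)$-PTAs and to $(2,1)$-PTAs, and to no other pair of positive numbers. For two clocks and one parameter, decidability therefore depends on whether the parameter is an integer or a rational.

Two questions are not settled here. The first is the rational case with exactly two clocks, only one of which is compared with parameters: our longer pause needs either a second parametric clock or a third clock. The second is the exact complexity in Theorems 1(2) and 2(1).
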